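# Weak Mixability and a Normal Form for Games with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a deterministic learner can predict as well as the best expert up to a term $o(n)$ in games where predictions have lasting consequences described by a finite automaton. No mixing or reachability is assumed, and losses may be unbounded. The criterion is a form of convexity: it is necessary and sufficient that the learner can match the average of two experts. For bounded games the criterion forces a normal form. Up to an additive constant, the game is one in which predictions do not affect the state and all sets of superpredictions are convex. Hence the regret against $N$ experts is either linear or $O(\sqrt{n\ln N})$, and finite memory creates no rates beyond those of memoryless games. If there are finitely many predictions, sublinear regret against two experts implies constant regret against the best sequence of predictions in hindsight.

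**Contents**

1. Introduction
2. Preliminaries
3. Weak Mixability
4. Proof: "Only If" Part
5. Proof: "If" Part
6. Proof: The Normal Form for Bounded Games
7. Proof: Regret in Bounded Games
8. Computability Issues

## 1 Introduction

The subject of this paper is prediction with expert advice in environments that remember what the learner has done. Outcomes $\omega_1,\omega_2,\ldots$ from a finite set $\Omega$ arrive one at a time. Before each of them, $N$ experts and then the learner make predictions. The learner's regret is its cumulative loss minus that of the best expert.

When the loss depends only on the current prediction and outcome, geometry decides what a deterministic learner can achieve. Regret $O(\ln N)$, independent of the number of trials $n$, is possible exactly in the mixable games [Vov90, Vov98]. Kalnishkan and Vyugin [KV03] called a game weakly mixable if regret $o(n)$ is possible. They proved that a binary game is weakly mixable exactly when the real part of its set of superpredictions is convex, and extended this to finite $\Omega$ in [KV08].

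In many problems a prediction also changes the situation in which the next one is made. It may open a position, move a server or use up an option. We give every participant a state from a finite set, updated according to its own predictions and the common outcomes. The resulting regret is known as policy regret [ADT12]. The learner can no longer average the advice, because different states offer different predictions. It may not even be able to follow an expert, whose state can be out of reach for good.

Several sufficient conditions for sublinear policy regret are known. A randomized learner succeeds if the memory is bounded [MOSW02], if switching has bounded cost [BB00], or if the dynamics mix uniformly [EKM09]. A deterministic learner succeeds for suitable convex Lipschitz losses with bounded memory [AHM15].

In this paper we find the exact condition for deterministic learners in all finite-state games. Theorem 1 in Sect. 3 says that a learner who can match the *average of two* experts can match the *best of any number* of experts. With one state this is the theorem of Kalnishkan and Vyugin.

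The main result, Theorem 2, describes the bounded games with this property. Each of them is equivalent, up to an additive constant, to a convex game whose state is a function of the outcomes alone. Thus deterministic learning is possible only if the influence of predictions on the future can be removed altogether. Theorem 3 draws the consequences for the regret. In Sect. 8 we show that the criterion is decidable for finite games, whereas the same question for randomized learners is undecidable.

The closest work on the finite case comes from the theory of weighted automata. On-line algorithms are modelled by such automata in [AKL10], and [FJL+17] shows that constant regret against the off-line optimum is decidable. The token games of [BK18, BL23] compare a learner with two opponents, although there the learner moves first and so receives no current advice. Our passage from two opponents to many by composing strategies follows [BK18]. These papers concern finite sets of moves, for which our normal form degenerates to a single strategy.

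## 2 Preliminaries

### 2.1 Finite-State Games

A *finite-state game* $\mathfrak G$ over a finite outcome space $\Omega$ consists of a finite set of states $Q$, an initial state $q_0$, and a non-empty prediction space $\Gamma_q$ for each $q\in Q$. A prediction $\gamma\in\Gamma_q$ specifies, for each $\omega\in\Omega$, a loss $\lambda(\omega,\gamma)\in\mathbb R$ and a successor $\delta(\omega,\gamma)\in Q$. Losses are bounded from below. We write $\lambda(\gamma)\in\mathbb R^\Omega$ for the loss vector and regard $\Gamma_q$ as a subset of $\mathbb R^\Omega\times Q^\Omega$. The *set of superpredictions* at $q$ is $\lambda(\Gamma_q)+[0,+\infty)^\Omega$.

We assume that each $\Gamma_q$ is closed. Nothing is lost by this: on trial $t$, a limit of predictions can be replaced by a prediction with the same successors and with losses larger by at most $2^{-t}$. For the same reason one may admit limits with infinite losses, as in the logarithmic game.

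A game is

- *bounded* if all $\Gamma_q$ are compact, and *finite* if they are all finite;
- *ordinary* if it has one state;
- *passive* if, for each $q$ and $\omega$, all $\gamma\in\Gamma_q$ have the same successor $\delta(\omega,\gamma)$.

Problems where a request is seen before the decision, such as paging with finitely many pages, are finite games. A prediction is then a table of responses to all possible requests.

### 2.2 Expert Advice

A *merging strategy* $\mathfrak M$ and $N$ experts all start from $q_0$ and proceed as follows.

```
(1) FOR t = 1, 2, ...
(2)     each expert outputs a prediction available in its state
(3)     M reads them and outputs a prediction available in its own state
(4)     the outcome is revealed; everybody suffers loss and changes state
(5) END FOR
```

The advice and the outcomes are arbitrary. Strategies are deterministic unless stated otherwise. The *minimax regret* $R_{\mathfrak G}(n,N)$ is the infimum, over merging strategies, of the worst-case regret on plays of at most $n$ trials.

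We use the standard bound for exponential weights with a learning rate of order $1/\sqrt t$, the scheme behind the Weak Aggregating Algorithm.

**Proposition 1** ([CBL06, Theorem 2.3]). *There is a rule that computes a probability vector $w_t$ from $\ell_1,\ldots,\ell_{t-1}\in[-L,L]^N$ so that, for every sequence and every $n$,*
$$\sum_{t=1}^n w_t\cdot\ell_t\le\min_i\sum_{t=1}^n\ell_{t,i}+4L\sqrt{n\ln N}\ .$$

### 2.3 Covering and Mixtures

Let $q$ and $p$ be states of two games over $\Omega$. A player starts from $q$ and an opponent from $p$. On every trial the player sees the opponent's prediction before making its own. Its strategy is *$\varepsilon$-covering* if there is $C$ such that, on every play and for every $n$, its loss over $n$ trials exceeds the opponent's by at most $\varepsilon n+C$.

We say that $q$ *covers* $p$, and write $q\preceq p$, if such a strategy exists for every $\varepsilon>0$. If one exists for $\varepsilon=0$, then $q$ *strongly covers* $p$. These are variants of quantitative simulation [CDH10]. Two games are *equivalent* if their initial states strongly cover each other.

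Take states $p_1,\ldots,p_k$ of some games and weights $\pi_i\ge0$ with sum 1. The *mixture* $\sum_i\pi_ip_i$ is the state $(p_1,\ldots,p_k)$ of the product game. A prediction there is a tuple $(\gamma_1,\ldots,\gamma_k)$, each component moves to its own successor, and the loss is $\sum_i\pi_i\lambda(\omega,\gamma_i)$. All weights of mixtures in this paper are dyadic rationals. Note that $\frac12p+\frac12p$ differs from $p$, since its two components may act differently.

**Lemma 1.**

*(a) The relation $\preceq$ is reflexive and transitive. If $q_i\preceq p_i$ for all $i$, then $\sum\pi_iq_i\preceq\sum\pi_ip_i$.*

*(b) A mixture covers the mixture obtained from it by merging two terms $\pi p+\pi'p$ into $(\pi+\pi')p$.*

*(c) If $q\preceq(1-\alpha)p+\alpha p'$ for arbitrarily small $\alpha>0$, then $q\preceq p$.*

*(d) If $p\preceq(1-\alpha)p+\alpha p'$ for some $\alpha\in(0,1)$, then $p\preceq p'$.*

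*(e) For two given games and all small enough $\varepsilon$, every $\varepsilon$-covering strategy keeps the current states in the relation $\preceq$ on every play. In particular, if $q\preceq p$, then for each prediction $\beta$ at $p$ there is $\gamma$ at $q$ with $\delta(\omega,\gamma)\preceq\delta(\omega,\beta)$ for all $\omega$.*

*Proof.* For (a), compose the strategies or run them in parallel. For (b), let both components copy the single opponent.

For (c), let the component starting from $p'$ use one fixed prediction in each state. Choose $L$ so that its losses are at most $L$ and all losses of the other component are at least $-L$. The loss of the mixture then exceeds that of the component starting from $p$ by at most $2L\alpha n$.

For (d), repeated use of (a) and (b) gives $p\preceq(1-\alpha)^jp+(1-(1-\alpha)^j)p'$ for all $j$. Now apply (c).

For (e), there are finitely many pairs of states. So for small $\varepsilon$, no pair outside the relation $\preceq$ admits an $\varepsilon$-covering strategy. After any finite play, the continuation of an $\varepsilon$-covering strategy is again $\varepsilon$-covering, with another constant. □

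## 3 Weak Mixability

A finite-state game is *weakly mixable* if for every $N$ there are a merging strategy and a function $f(n)=o(n)$ such that the regret after $n$ trials never exceeds $f(n)$. We call the game *convex* if
$$q_0\preceq\tfrac12q_0+\tfrac12q_0\ . \tag{1}$$

For an ordinary game, (1) says that the set of superpredictions is convex. Indeed, if the set is convex, the learner can dominate the average of two loss vectors on every trial. If it is not, then, being closed, it misses the midpoint of two loss vectors even after some $\varepsilon>0$ is added to every coordinate. Every prediction then loses more than $\varepsilon$ to this midpoint on some outcome.

**Theorem 1.** *A finite-state game is weakly mixable if and only if it is convex.*

The finiteness of $Q$ is essential. Suppose that in the absolute-loss game the first prediction $\gamma\in[0,1]$ must be repeated for ever. Then the average of two experts can be matched, but the better of them cannot.

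The next theorem is our main result.

**Theorem 2.** *A bounded finite-state game is convex if and only if it is equivalent to a bounded passive game in which the set of loss vectors at every state is convex. If the game is finite, the passive game can be chosen with a single prediction at every state.*

For an illustration, confine predictions in the absolute-loss game to $[1/4,3/4]$ unless the player holds a licence, which costs 1 and allows all of $[0,1]$. If the licence is permanent, one buys it at once, and the normal form is the absolute-loss game.

Now let licences be sold only at the start of each period of 100 trials and expire at its end. Let one expert buy and the other abstain. A learner who buys can be made to lose $1/2$ to their average when both go on to predict $1/2$. A learner who abstains loses more when they predict $1$ and $3/4$ and all outcomes are 1. This game is not convex.

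**Theorem 3.** *Let $\mathfrak G$ be a bounded finite-state game.*

*(i) If $\mathfrak G$ is not convex, there are $\varepsilon>0$ and $C$ such that $R_{\mathfrak G}(n,2)\ge\varepsilon n-C$ for all $n$.*

*(ii) If $\mathfrak G$ is convex, there is $C$ such that for every $N$ some merging strategy has regret at most $C\sqrt{n\ln N}+C$ for all $n$. Moreover, there are bounded convex ordinary games $\mathfrak G_1,\ldots,\mathfrak G_r$, with outcome spaces contained in $\Omega$, such that the ratio*
$$\frac{1+R_{\mathfrak G}(n,N)}{1+\max_jR_{\mathfrak G_j}(n,N)}$$
*stays between two positive constants for all $n$ and $N$.*

*(iii) If $\mathfrak G$ is convex and finite, there is a strategy, implemented by a finite automaton and using no advice, whose loss on every sequence is within a constant of the least loss possible on that sequence.*

By (ii) and [Vov98], a bounded convex game allows regret $O(\ln N)$ uniformly in $n$ exactly when all the games $\mathfrak G_j$ are mixable. By (i) and (iii), a finite game admits no intermediate behaviour: either two experts force linear regret, or even a clairvoyant expert can be matched up to a constant.

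Sections 4–7 contain the proofs.

## 4 Proof: "Only If" Part

The better of two experts suffers at most their average loss. Hence weak mixability implies (1).

For bounded games we prove a stronger statement, which is also our main tool in Sect. 6. Take two bounded games and let $X$ be the set of pairs of their states. A function $\varphi:X\to\mathbb R\cup\{+\infty\}$ is a *potential* if, whenever $\varphi(q,p)$ is finite, each prediction $\beta$ at $p$ has a *reply* $\gamma$ at $q$ such that
$$\lambda(\omega,\gamma)+\varphi\bigl(\delta(\omega,\gamma),\delta(\omega,\beta)\bigr)\le\lambda(\omega,\beta)+\varphi(q,p)\quad\text{for all }\omega\ . \tag{2}$$
Summing (2) over trials shows that $q$ then strongly covers $p$. For finite games, potentials are the progress measures of energy games [BCD+11].

**Lemma 2.** *Let the losses of two bounded games lie in $[-L,L]$. There is a potential that is finite exactly on the pairs with $q\preceq p$ and whose finite values lie in $[0,(2L+1)|X|]$. In particular, covering implies strong covering.*

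*If $q$ does not cover $p$, there are $\varepsilon>0$ and $C$ such that, for every $n$, every strategy loses at least $\varepsilon n-C$ more than the opponent on some play of $n$ trials.*

*Proof.* For $f:X\to\mathbb R\cup\{+\infty\}$ put
$$(Tf)(q,p)=\sup_\beta\min_\gamma\max_\omega\Bigl[\lambda(\omega,\gamma)-\lambda(\omega,\beta)+f\bigl(\delta(\omega,\gamma),\delta(\omega,\beta)\bigr)\Bigr].$$
The operator $T$ is monotone and commutes with adding constants. By backward induction, $v_n=T^n0$ is the minimax excess loss over $n$ trials.

Let $W$ consist of those $x\in X$ for which $\inf_n(v_n(x)-\varepsilon n)=-\infty$ for every $\varepsilon>0$. All pairs with $q\preceq p$ lie in $W$, and the linear lower bound holds outside $W$. It therefore suffices to construct a potential with the stated range that is finite on $W$. We may assume $W\ne\varnothing$.

Fix $\varepsilon\in(0,1)$ and put $b=2L+1$. Let
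$$f=\min_{0\le j\le n}(v_j-\varepsilon j)\le0\ ,$$
where $n$ is so large that $f<-b|X|$ on $W$. If $f(x)<0$, the minimum at $x$ is attained at some $j\ge1$. Since $f\le v_{j-1}-\varepsilon(j-1)$, we get
$$(Tf)(x)\le f(x)+\varepsilon\ . \tag{3}$$

Mark the values of $f$, together with 0, on the real line. Between $\max_Wf$ and 0, some gap between consecutive marks is longer than $b$. Replace all values of $f$ above this gap by $+\infty$. A prediction witnessing (3) increases $f$ by less than $b$, so it cannot cross the gap. Thus (3) now holds wherever $f$ is finite.

Next, shrink every remaining gap longer than $b$ to length $b$, and shift $f$ so that its minimum is 0. This preserves every inequality $a+f(y)-f(x)\le\varepsilon$ with $|a|\le2L$. Indeed, a non-negative difference $f(y)-f(x)$ does not grow, and a negative one either is unchanged or remains at most $-b$. So (3) still holds, and the finite values lie in $[0,b|X|]$.

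Finally, let $\varepsilon\to0$ along a sequence on which the set $\{f<+\infty\}$ is constant and $f$ converges. The prediction spaces are compact, so the limit is a potential. □

Applied to the two sides of (1), the lemma gives Theorem 3(i).

## 5 Proof: "If" Part

In this section $\mathfrak G$ is convex and possibly unbounded. We first show that the learner can always keep all its options open, and then that this costs only $o(n)$.

### 5.1 Best States

For a finite sequence of outcomes, consider the set of all states that a player starting from $q_0$ can occupy after it. Let $\mathcal S$ be the finite family of these sets. If a sequence gives $S$, then its extension by $\omega$ gives a set depending only on $S$ and $\omega$, which we denote by $S\omega$.

A state $q\in S$ is *best in $S$* if it covers every mixture of states from $S$. The state $q_0$ is best in $\{q_0\}$. Indeed, iterating (1) shows that it covers the uniform mixture of $2^j$ copies of itself, and Lemma 1(b) gives all other mixtures.

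**Lemma 3.** *If $q$ is best in $S$, there is $\gamma\in\Gamma_q$ such that $\delta(\omega,\gamma)$ is best in $S\omega$ for every $\omega$.*

*Proof.* The predictions at $q$ have finitely many successor maps $\Omega\to Q$. Compare these maps coordinatewise by $\preceq$ and choose $\gamma$ whose map $d$ is minimal. This means that $d'\preceq d$ implies $d\preceq d'$ for every successor map $d'$ at $q$.

Fix an outcome $\omega_0$ and a mixture $m'$ of states from $S\omega_0$. There are a mixture $m$ of states from $S$ and a prediction $\beta$ at $m$ with $\delta(\omega_0,\beta)=m'$. For every dyadic $\alpha\in(0,1)$ we have $q\preceq(1-\alpha)q+\alpha m$. Lemma 1(e), applied to the prediction $(\gamma,\beta)$, gives a successor map $d'$ at $q$ with
$$d'(\omega)\preceq(1-\alpha)\,d(\omega)+\alpha\,\delta(\omega,\beta)\quad\text{for all }\omega\ .$$
Some map $d'$ occurs for arbitrarily small $\alpha$. By Lemma 1(c) it satisfies $d'\preceq d$, and hence $d\preceq d'$. Thus $d(\omega_0)\preceq(1-\alpha)d(\omega_0)+\alpha m'$ for some $\alpha$. Lemma 1(d) yields $d(\omega_0)\preceq m'$. □

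### 5.2 The Core

The *core* of $\mathfrak G$ is the following game. Its states are the pairs $(S,q)$ with $q$ best in $S$; we say that such a state lies *over* $S$. The initial state is $(\{q_0\},q_0)$. The predictions at $(S,q)$ are all $\gamma\in\Gamma_q$ with the property in Lemma 3. They keep their losses and lead to $(S\omega,\delta(\omega,\gamma))$.

A player of the core is thus a player of $\mathfrak G$ who obeys a restriction on successor maps. If $\mathfrak G$ is bounded or finite, so is its core.

**Lemma 4.** *Every core state $(S,q)$ covers every mixture $m$ of states of $\mathfrak G$ from $S$. In particular, it covers every mixture of core states over $S$.*

*Proof.* By Lemma 1(c) and the finiteness of $Q$, every small enough $\alpha$ has the following property: for all $r,p,p^*\in Q$, the relation
$$r\preceq(1-\alpha)p+\alpha p^* \tag{4}$$
implies $r\preceq p$. Fix such an $\alpha$, and then an $\varepsilon$ small enough for Lemma 1(e).

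Put $k=|Q|$. We run several players of $\mathfrak G$, all starting from $q$.

- The *guide* stays in the core and uses one fixed prediction in each core state.
- Player 0 $\varepsilon$-covers $m$.
- For $0\le j<k$, player $j+1$ $\varepsilon$-covers the mixture of player $j$, with weight $1-\alpha$, and the guide, with weight $\alpha$.

All this is possible because $q$ is best in $S$.

Suppose the outcomes have led from $S$ to $S'$. Let $r_j\in S'$ be the state of player $j$ and $p^*$ the state of the guide. By Lemma 1(e), relation (4) holds with $r=r_{j+1}$ and $p=r_j$. Hence $r_k\preceq\dots\preceq r_0$.

Two of these $k+1$ states coincide, so $r_j\preceq r_{j+1}$ for some $j$. Then (4) and Lemma 1(d) give $r_j\preceq p^*$. It follows that $r_k\preceq p^*$, so $r_k$ is best in $S'$. This holds on every play, and therefore player $k$ uses only predictions of the core.

Choose $L$ so that all losses are at least $-L$ and the guide's losses are at most $L$. The loss of player $k$ exceeds that of the opponent starting from $m$ by at most $((k+1)\varepsilon+2kL\alpha)n$ plus a constant. Both $\alpha$ and $\varepsilon$ can be taken arbitrarily small. □

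### 5.3 Weak Aggregation in the Core

Fix $N$ and $\varepsilon>0$. First we make the experts' losses bounded. By Dickson's lemma, a subset of $\mathbb Z^\Omega$ that is bounded from below has finitely many minimal elements. Apply this to the vectors $\lfloor\lambda(\gamma)/\varepsilon\rfloor$, separately for each state and each successor map.

We obtain finitely many predictions such that any prediction can be replaced by one of them, with the same successors and with losses larger by at most $\varepsilon$. Replace the experts' predictions in this way. Their losses now lie in some interval $[-L,L]$, where $L>0$.

Choose a finite set $\Pi$ of dyadic weight vectors such that every probability vector on $N$ points is within $\ell_1$-distance $\varepsilon/L$ of $\Pi$. Lemma 4 provides $\varepsilon$-covering strategies for all mixtures with weights from $\Pi$. Only finitely many pairs of starting states are involved, so one constant $C$ serves them all. Take an integer $B\ge\max(1,C/\varepsilon)$ and use the following strategy.

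```
(1) FOR each block of B trials
(2)     compute w by Proposition 1 from the experts' losses on earlier blocks
(3)     choose π in Π within distance ε/L of w
(4)     during the block, stay in the core and ε-cover the π-mixture of the experts
(5) END FOR
```

Let $\ell$ be the vector of the modified experts' losses on a complete block. The learner's loss on that block is at most
$$\pi\cdot\ell+\varepsilon B+C\le w\cdot\ell+3\varepsilon B\ .$$
An unfinished block adds at most a constant to the regret. By Proposition 1, the regret against the original experts is at most $4\varepsilon n+O(\sqrt n)$, and hence at most $5\varepsilon n+C_\varepsilon$ for some $C_\varepsilon\ge1$. This bound holds whenever the learner starts in a core state over some $S$ and the experts start in states from $S$.

The learner never leaves the core, so the strategy can be restarted with a smaller $\varepsilon$, as in [KV03]. In phase $j$ use $\varepsilon=1/j$, and let the phase last $M_j\ge jC_{1/(j+1)}$ trials. The constant of phase $j+1$ is then at most $M_j/j$. If trial $t$ belongs to phase $j(t)$, the total regret is at most
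$$C_1+6\sum_{t=1}^n\frac1{j(t)}=o(n)\ .$$
This proves Theorem 1.

## 6 Proof: The Normal Form for Bounded Games

A passive game with convex sets of loss vectors satisfies (1), because the learner can average the two loss vectors. By Lemma 1(a), so does every game equivalent to it. It remains to construct the normal form of a bounded convex game $\mathfrak G$. By Lemmas 2 and 4, $\mathfrak G$ is equivalent to its core, so we work with the core.

Consider the graph on $\mathcal S$ with edges $S\to S\omega$. Fix a strongly connected component $D$ that contains an edge. For $S\in D$, let
$$\Omega_S=\{\omega\mid S\omega\in D\}\neq\varnothing\ .$$
Let $\Delta_S$ be the set of strictly positive probability vectors on $\Omega_S$, and $\nu_S$ the uniform distribution on $\Delta_S$.

Until Sect. 6.6 we consider only plays that stay in $D$. A *game over $D$* is a bounded game in which each state lies over some $S\in D$, only outcomes $\omega\in\Omega_S$ occur at such a state, and its successors lie over $S\omega$. The core restricts to such a game. Pairs and mixtures are always formed from states over a common set. With this convention Lemmas 1 and 2 apply verbatim, and the covering relations between core states and their mixtures given by Lemma 4 remain valid.

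For a state $m$ over $S$, its *entropy* (cf. [GD04]) is the continuous function
$$H_m(P)=\min_{\gamma\in\Gamma_m}P\cdot\lambda(\gamma),\qquad P\in\Delta_S\ .$$
A prediction attaining the minimum is *$P$-optimal*. It is *optimal* if it is $P$-optimal for some $P\in\Delta_S$. The entropy of a mixture is the weighted average of the entropies of its components.

We will use the following consequence of the separation theorem. For a compact convex set $K\subseteq\mathbb R^{\Omega_S}$,
$$y\ge z\text{ for some }z\in K\iff P\cdot y\ge\min_{z\in K}P\cdot z\text{ for all }P\in\Delta_S\ . \tag{5}$$

### 6.1 Balancing the Losses

As in average-cost dynamic programming, we charge each prediction for the state it leads to.

**Lemma 5.** *There are numbers $g_S$, $S\in D$, and a function $h$ on the core states over $D$ with the following property. After the loss of each prediction $\gamma$ at each state $q$ is replaced by $\lambda(\omega,\gamma)+h(\delta(\omega,\gamma))-h(q)$, every core state $q$ over $S$ satisfies*
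$$\int H_q\,d\nu_S=g_S\ . \tag{6}$$

*Proof.* Let $\varphi\ge0$ be a finite potential for the core against itself, given by Lemmas 2 and 4. Let $\mathcal H$ be the set of functions $h$ that sum to zero over the states lying over each $S$ and satisfy $h(q)-h(p)\le\varphi(q,p)$ for all pairs. This set is compact and convex, and it contains 0. Put
$$(Uh)(q)=\int\min_{\gamma\in\Gamma_q}\sum_{\omega\in\Omega_S}P(\omega)\bigl[\lambda(\omega,\gamma)+h(\delta(\omega,\gamma))\bigr]\,d\nu_S(P)\ .$$
If $h\in\mathcal H$ and $\gamma$ at $q$ is a reply to $\beta$ at $p$, then (2) gives
$$\lambda(\omega,\gamma)+h(\delta(\omega,\gamma))\le\lambda(\omega,\beta)+h(\delta(\omega,\beta))+\varphi(q,p)\ .$$
Hence $(Uh)(q)-(Uh)(p)\le\varphi(q,p)$. So $U$, followed by subtraction of the mean over each $S$, maps $\mathcal H$ continuously into itself. By Brouwer's theorem there is $h$ such that $Uh-h$ equals a constant $g_S$ over each $S$. This is (6). □

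The replacement changes cumulative losses by a bounded amount, so it does not affect covering. We use the new losses from now on. A game over $D$ is *balanced* if all its states satisfy (6) with these numbers $g_S$. Mixtures of balanced games are balanced.

### 6.2 A Minimum Principle

**Lemma 6.** *Let $\varphi$ be an everywhere finite potential for the core against a balanced game, and let $Z$ be the set of pairs at which $\varphi$ is smallest. If $(q,m)\in Z$, then $H_q=H_m$. Moreover, if $\beta$ is optimal at $m$ and $\gamma$ is a reply to it, then $\lambda(\gamma)=\lambda(\beta)$ and all the resulting pairs of successors lie in $Z$.*

*Proof.* Take any $P\in\Delta_S$, a $P$-optimal $\beta$, and a reply $\gamma$. Since $\varphi(q,m)$ is the smallest value of $\varphi$, inequality (2) gives $\lambda(\gamma)\le\lambda(\beta)$. Thus $H_q\le H_m$ everywhere. The two functions are continuous and have equal integrals, so they coincide.

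Now $P\cdot\lambda(\gamma)\ge H_q(P)=P\cdot\lambda(\beta)$. Since $P$ is strictly positive, $\lambda(\gamma)=\lambda(\beta)$. By (2), every pair of successors has potential at most $\varphi(q,m)$ and so lies in $Z$. □

### 6.3 Types

A *scenario* from $S$ is a finite, possibly empty, sequence $u=(P_1,\omega_1,\ldots,P_j,\omega_j)$ with $P_i\in\Delta_{S_i}$ and $\omega_i\in\Omega_{S_i}$, where $S_1=S$ and $S_{i+1}=S_i\omega_i$. For a state $m$ over $S$, consider all states that can be reached from $m$ when, on trial $i$, a $P_i$-optimal prediction is made and $\omega_i$ occurs. Let $E_m(u)$ be the non-empty set of their entropies.

A core state $p$ is *rigid* if $E_p(u)$ has exactly one element for every $u$. Two rigid states $p,p'$ over the same set have the same *type* if $E_p(u)=E_{p'}(u)$ for all $u$. There are finitely many types. All states of a type $c$ have the same entropy $H_c$.

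**Lemma 7.** *Rigid states exist. For every type $c$ over $S$ and every $\omega\in\Omega_S$ there is a type $c\omega$ such that every optimal prediction at every state of type $c$ leads, on the outcome $\omega$, to a state of type $c\omega$.*

*Proof.* Let $s$ be the number of core states over $D$, and let $k\ge s^2$ be a power of two. By Lemmas 2 and 4, Lemma 6 applies to the game of uniform mixtures of $k$ core states. Take $(q,m)\in Z$, where $m=\frac1k\sum_ip_i$.

By Lemma 6, each $P$-optimal prediction at $m$ has a $P$-optimal reply at $q$, and the pair stays in $Z$. Induction along a scenario gives $E_m(u)\subseteq E_q(u)$, so $|E_m(u)|\le s$.

On the other hand, a tuple of predictions is $P$-optimal exactly when each of its components is. Hence $E_m(u)$ is the Minkowski average $\frac1k\sum_iE_{p_i}(u)$. Some state $p$ occurs at least $s$ times among the $p_i$. If $E_p(u)$ had two elements, this average would have at least $s+1$. Therefore $p$ is rigid.

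Now let $p$ be any rigid state, of type $c$, and let $\gamma$ be $P$-optimal at $p$. For every $u$ we have
$$E_{\delta(\omega,\gamma)}(u)\subseteq E_p(P,\omega,u)\ .$$
So $\delta(\omega,\gamma)$ is rigid, and its type depends only on $c$, $P$ and $\omega$.

Fix $c$ and $\omega$. The set of $P$ that produce a given type is closed in $\Delta_S$. Indeed, if $P_j\to P$, then a subsequence of $P_j$-optimal predictions at $p$ has a constant successor map and converges to a $P$-optimal prediction. These finitely many closed sets partition the connected set $\Delta_S$, so only one of them is non-empty. □

The types are the states of a passive game over $D$ with transitions $c\to c\omega$. Its set of loss vectors $K_c$ at $c$ is the convex hull of the loss vectors at one chosen state of type $c$. This set is compact and gives the entropy $H_c$. Thus the game of types is bounded and balanced.

### 6.4 The Core Covers the Types

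**Lemma 8.** *Every core state over $S$ covers every type over $S$.*

*Proof.* Let $k$ be a power of two, and let $L$ bound the absolute values of the losses. We describe a strategy for the uniform mixture of $k$ core players whose states all have the opponent's current type $c$. It combines the Arrow–Barankin–Blackwell approximation with Maurey's sampling argument.

Suppose the opponent chooses $x\in K_c$. Let $y$ minimize $\sum_\omega e^{k(y_\omega-x_\omega)}$ over $K_c$. The minimum is at most $|\Omega|$, so
$$y_\omega\le x_\omega+\frac{\ln|\Omega|}k\quad\text{for all }\omega\ .$$
Let $P\in\Delta_S$ be proportional to the gradient of the minimized function at $y$. The first-order condition gives $P\cdot y=H_c(P)$.

Let $p$ be the state of one of the $k$ players. Since $H_p=H_c$, equivalence (5) gives a convex combination $z\le y$ of loss vectors at $p$. As $P\cdot z\le H_p(P)$, only $P$-optimal predictions have positive weight in it.

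Draw a prediction for each player independently according to its combination. The average loss vector has expectation at most $y$, and its mean squared distance from that expectation is at most $|\Omega|L^2/k$. So there is a choice of $P$-optimal predictions whose average loss exceeds $x$ in each coordinate by at most
$$\varepsilon_k=\frac{\ln|\Omega|}k+L\sqrt{\frac{|\Omega|}k}\ .$$
The players make this choice. By Lemma 7 all their successors have type $c\omega$, and the strategy can continue.

This strategy is $\varepsilon_k$-covering. By Lemma 4, any core state over $S$ covers the mixture. Since $\varepsilon_k\to0$, the lemma follows. □

### 6.5 The Types Cover the Core

So far we have examined only optimal predictions. Another prediction might be an investment that pays off on particular sequences. The next lemma shows that such gains are bounded.

**Lemma 9.** *There is a non-empty set $\mathcal C$ of types, closed under transitions and strongly connected, such that each $c\in\mathcal C$ covers every core state over the same set. If $\mathfrak G$ is finite, each $K_c$ with $c\in\mathcal C$ has a coordinatewise least point.*

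*Proof.* Let $q$ and $p$ be core states and $c$ a type, all over one set. By Lemmas 4 and 8,
$$q\preceq(1-\alpha)q+\alpha p\preceq(1-\alpha)c+\alpha p$$
for every dyadic $\alpha\in(0,1)$. Lemma 2 gives finite potentials $\varphi_\alpha(q,c,p)$ for the core against these mixtures, bounded uniformly in $\alpha$. Along some sequence $\alpha\to0$ they converge to a function $\varphi_0$.

By compactness of the prediction spaces, $\varphi_0$ is a potential against the mixtures $1\cdot c+0\cdot p$. This game is balanced. Its prediction $(x,\beta)$ is optimal whenever $x\in K_c$ is optimal, whatever $\beta$ is.

Let $Z$ be the set of triples minimizing $\varphi_0$, and let $Y$ be its projection to the pairs $(c,p)$. Lemma 6 gives two facts:

- $H_q=H_c$ for all $(q,c,p)\in Z$;
- if $(c,p)\in Y$, then $(c\omega,\delta(\omega,\beta))\in Y$ for *every* prediction $\beta$ at $p$ and every $\omega\in\Omega_S$.

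Fix $\alpha>0$ from the sequence, so small that for each $(c,p)\in Y$ every $q$ minimizing $\varphi_\alpha(q,c,p)$ satisfies $(q,c,p)\in Z$. Put
$$\psi(c,p)=\min_q\varphi_\alpha(q,c,p),\qquad(c,p)\in Y\ .$$

Take $(c,p)\in Y$, a minimizing $q$, and any $\beta$ at $p$. For $P\in\Delta_S$, choose a $P$-optimal $x\in K_c$ and a reply $\gamma$ to $(x,\beta)$ with respect to $\varphi_\alpha$. Then
$$\lambda(\omega,\gamma)+\psi\bigl(c\omega,\delta(\omega,\beta)\bigr)\le(1-\alpha)x_\omega+\alpha\lambda(\omega,\beta)+\psi(c,p)\ .$$
Average this inequality with weights $P$ and use $P\cdot\lambda(\gamma)\ge H_q(P)=H_c(P)=P\cdot x$. After division by $\alpha$ we obtain $P\cdot y\ge H_c(P)$, where
$$y_\omega=\lambda(\omega,\beta)+\frac{\psi(c,p)-\psi\bigl(c\omega,\delta(\omega,\beta)\bigr)}\alpha\ .$$
The vector $y$ does not depend on $P$. By (5), some $x'\in K_c$ satisfies $x'\le y$. This says that $\psi/\alpha$, extended by $+\infty$ outside $Y$, is a potential for the types against the core.

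Thus $c\preceq p$ for $(c,p)\in Y$, and $p$ covers all core states over the same set. The types occurring in $Y$ form a set closed under transitions. Let $\mathcal C$ be a minimal non-empty closed subset of it; such a subset is strongly connected.

Now let $\mathfrak G$ be finite and $(q,c,p)\in Z$. By Lemma 6, every optimal point of $K_c$ is a loss vector at $q$, so there are finitely many such points. The $P$-optimal points form a convex set, hence a single point $x(P)$. The finitely many closed sets $\{P\mid x(P)=x\}$ partition $\Delta_S$, so $x(P)$ is a constant $x^*$. Letting $P$ tend to the vertices of the simplex shows that $x^*$ is the least point of $K_c$. □

From now on we keep only the types in $\mathcal C$. Since $D$ is strongly connected, there is one over every $S\in D$. If $\mathfrak G$ is finite, we also replace each $K_c$ by its least point, which changes no covering relation.

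### 6.6 Joining the Components

We now define a passive game $\mathfrak N$ over the full outcome space.

For each component $D$ with an edge, take the retained types as states. Extend their loss vectors by zeros outside $\Omega_S$. For each remaining $S\in\mathcal S$, take one state with the single loss vector 0 and put $\Omega_S=\varnothing$.

Select a state $c(S)$ over every $S$, and start from $c(\{q_0\})$. At a state $c$ over $S$, an outcome $\omega\in\Omega_S$ leads to $c\omega$, and any other outcome leads to $c(S\omega)$.

On every play, the component changes on fewer than $|\mathcal S|$ trials. Between these trials, the core and $\mathfrak N$ strongly cover each other from any pair of states over the same set, by Lemmas 8, 9 and 2. On each exceptional trial the losses are bounded, and the two players again arrive at states over a common set. Undoing the replacement of Lemma 5 costs a constant per component.

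Hence $\mathfrak N$ is equivalent to the core, and so to $\mathfrak G$. This proves Theorem 2.

## 7 Proof: Regret in Bounded Games

Part (i) of Theorem 3 was proved in Sect. 4. Let $\mathfrak G$ be bounded and convex, with normal form $\mathfrak N$.

### 7.1 Upper Bounds

A merging strategy can be transferred between equivalent games. We strongly cover each expert by a player of the other game, merge these players there, and strongly cover the result in the original game. The regret grows by a constant independent of $n$ and $N$. In particular,
$$|R_{\mathfrak G}(n,N)-R_{\mathfrak N}(n,N)|\le C\ . \tag{7}$$

In $\mathfrak N$ all participants share the same state, and any weighted average of the experts' loss vectors is a legal prediction. So Proposition 1 gives the first claim of (ii).

For each retained type $c$ over $S$, let $\mathfrak G_c$ be the ordinary game with outcome space $\Omega_S$ and set of loss vectors $K_c$. Run a separate merging strategy on the visits to each $c$. Outcomes outside $\Omega_S$ cost nothing, so
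$$R_{\mathfrak N}(n,N)\le\sum_cR_{\mathfrak G_c}(n,N)\ . \tag{8}$$

If $\mathfrak G$ is finite, then $\mathfrak N$ has only one strategy. Since $\mathfrak N$ strongly covers $\mathfrak G$, the loss of this strategy exceeds the least loss possible in $\mathfrak G$ on the same sequence by at most a constant. A player of $\mathfrak G$ can in turn match it up to a constant by using the replies of a potential. These replies depend only on the current pair of states. This proves (iii).

### 7.2 The Lower Bound

Fix a retained type $c$ in a class $\mathcal C$. Let $\mathfrak M$ be a merging strategy for $\mathfrak N$ with regret at most $R$ on plays of at most $n$ trials. We construct a strategy for $\mathfrak G_c$, at first using randomization.

Feed $\mathfrak M$ a fixed initial play leading to $c$. Whenever the state is $c$, pass it the real advice and the real outcome, and use its prediction. At any other state, over a set $S'$, insert a *filler* trial. On this trial all experts make the same prediction, optimal for the uniform distribution on $\Omega_{S'}$, and the outcome is drawn from that distribution. If the simulation uses up its $n$ trials, predict arbitrarily afterwards.

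From any state of $\mathcal C$, filler trials reach $c$ within $|\mathcal C|$ steps with probability at least $|\Omega|^{-|\mathcal C|}$. Hence there is $\kappa>0$ such that $m=\lfloor\kappa n\rfloor$ real trials fit into the simulation, except with probability exponentially small in $n$.

On a filler trial, the conditional expected loss of $\mathfrak M$ is at least that of the experts. So the filler trials make a non-negative expected contribution to its regret. The initial play and the exceptional event contribute $O(1)$ in expectation. Thus, on every fixed real play of at most $m$ trials, the expected regret of our strategy is at most $R+O(1)$.

Replace each random prediction by its expectation, which belongs to the convex set $K_c$. This gives a deterministic strategy, and so
$$R_{\mathfrak G_c}(m,N)\le R_{\mathfrak N}(n,N)+O(1)\ .$$
If $m\ge1$, restarting every $m$ trials gives $R_{\mathfrak G_c}(n,N)\le\lceil2/\kappa\rceil R_{\mathfrak G_c}(m,N)$. If $m=0$, then $n$ is bounded and so is the regret. No constant depends on $N$. Together with (7) and (8), this completes the proof of Theorem 3.

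## 8 Computability Issues

By Lemma 2, a bounded game is convex exactly when there is a potential on $Q^3$, for one player against the average of two, that is finite at $(q_0,q_0,q_0)$. This is a condition on a single trial. If the prediction spaces are semi-algebraic sets given with rational coefficients, it is a first-order statement about real numbers. Weak mixability is then decidable by Tarski's theorem.

For a finite game with rational losses, given by its tables, the operator $T$ of Lemma 2 defines a mean-payoff game of polynomial size. Convexity means that its value $\lim v_n/n$ at the initial position is at most zero. Comparing this value with zero is a problem in $\mathrm{NP}\cap\mathrm{coNP}$ [ZP96], and hence so is weak mixability.

A randomized learner can always match the average of two experts by tossing a coin at the start. For such learners no effective criterion exists.

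**Proposition 2.** *It is undecidable whether a given finite game with integer losses admits, for every $N$, a randomized merging strategy whose expected regret is $o(n)$ uniformly over all advice and outcomes fixed in advance.*

*Proof.* Consider a probabilistic automaton with states $V$ and initial state $v_0$. On a letter $a$ it moves from $v$ to $\tau(v,a,b)$, where $b=\pm1$ is a fair coin. It is undecidable whether such an automaton accepts some word with probability greater than $1/2$ [GO10]. Put $f=1$ on accepting states and $f=-1$ elsewhere.

We build a game. On the first trial a player chooses, at no cost, between $v_0$ and an absorbing state with zero loss. The outcomes are a symbol $\#$ and the pairs $(a,\theta)$ with $\theta:V\to\{-1,1\}$. A prediction at $v\in V$ is a pair $(v',b)\in V\times\{-1,1\}$. It incurs a fee of 2 if $v'\ne v$, and in addition:

- on $(a,\theta)$ it costs $\theta(v')b$ and leads to $\tau(v',a,b)$;
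- on $\#$ it costs $f(v')$ and leads to $v_0$.

Suppose no word is accepted with probability above $1/2$. Then the player who keeps $v'=v$ and tosses fair coins has non-positive expected loss on every sequence. The learner goes to $v_0$ and merges this player with the experts who went there. Follow the Lazy Leader [KaV05], restarted on doubling periods, has $O(\sqrt n)$ expected regret and switches experts $O(\sqrt n)$ times in expectation. Each switch costs at most 2. The expected regret is therefore $O(\sqrt n)$ against all experts, including the absorbed ones.

Now suppose a word $w$ is accepted with probability $1/2+\kappa$, where $\kappa>0$. Let one expert be absorbed, and let the other go to $v_0$ and always use $v'=v$, $b=-1$. On outcomes with $\theta\equiv1$ the second expert suffers the least possible loss, $-1$ per trial. So a learner who is absorbed with positive probability has linear expected regret.

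Against any other learner, repeat the word $w$ followed by $\#$. On each letter choose $\theta(u)$ to be the sign of $\mathbf E[b\,\mathbf 1_{v'=u}]$. This depends only on the learner's distribution and so can be fixed in advance.

Let $e_j$ be the $\ell_1$-distance between the laws of the learner's state and the automaton's state after $j$ letters of the current copy of $w$. Then $e_0=0$, and the expected loss on letter $j+1$ is
$$2\Pr(v'\ne v)+\sum_{u\in V}\bigl|\mathbf E[b\,\mathbf 1_{v'=u}]\bigr|\ge e_{j+1}-e_j\ .$$
The expected loss on $\#$ is at least $\mathbf Ef(v)\ge2\kappa-e_{|w|}$. Each repetition thus costs at least $2\kappa$, and the regret against the absorbed expert is linear. □
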